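\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{example}{Example}

\title[Noether's theorem with time delay]{Noether's Theorem with Time Delay:\\
Counterexamples and a Short Proof\\ of a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The Noether theorem with time delay of Frederico and Torres is false as
stated, even along smooth minimizers. It becomes true when an explicit
integral term is subtracted from their quantity, and the proof then consists
of adding two identities. We prove the corrected Lagrangian version under
the original hypotheses, and the corrected Hamiltonian version for
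absolutely continuous controls. An example shows that no pointwise formula
of the original type, valid for all initial histories, can replace the
corrected one.
\end{abstract}

\maketitle


\section{Introduction}

A continuous symmetry of a variational problem gives a quantity that stays
constant along its extremals. This is Noether's theorem \cite{Noether},
which accounts for the conservation of energy and momentum. When the
Lagrangian also depends on the state at an earlier time $t-\tau$, the
equations of motion couple the instants $t-\tau$, $t$ and $t+\tau$
\cite{Hughes}. Frederico and Torres stated that a symmetry then gives a
constant of motion $C$ involving only these three instants, both in the
calculus of variations \cite[Theorem~3.7]{FT} and in optimal control
\cite[Theorem~3.13]{FT}.

Both statements are false, so we cannot prove them in their printed form.
We prove instead that $C-R$ is conserved, where $R$ is the integral term
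\eqref{eq:R}. In the Lagrangian case we keep the hypotheses of \cite{FT}
(a $C^1$ Lagrangian, $C^1$ generators, and an arbitrary $C^2$ extremal), and
we determine exactly when $C$ itself is conserved. In the Hamiltonian case
we take the control absolutely continuous, whereas \cite{FT} asks only for
continuity. Continuity is not enough, even when no delayed argument occurs.

That \cite{FT} needs correction is known. Santos, Martins and Torres found
a gap in its DuBois--Reymond condition \cite[Remark~2]{SMT}. They recover
the conservation of $C$ along extremals that satisfy two additional
equations, by means of two invariance lemmas, a conditional DuBois--Reymond
theorem and an integration by parts \cite[Theorem~3.9]{SMT}. Dorodnitsyn,
Kozlov and Meleshko observed that the conserved quantity of \cite{FT} is
attached to the wrong equation \cite[Appendix~A]{DKM}. Their Noether
identity for scalar problems \cite[Lemma~8.1]{DKM} is the closest earlier
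result: together with the chain rule, it gives the scalar case of our
identity \eqref{eq:identity}. They apply it on solutions of a ``locally
extremal equation'', which depends on the symmetry; see \cite{DKM2} for a
Hamiltonian counterpart. Conserved quantities with integral terms are known
for nonlocal Lagrangians on the real line \cite{BS,HL}. In particular,
Heredia and Llosa \cite[Section~3]{HL}, working with functional derivatives,
write a difference of shifted terms as the derivative of an integral, as we
do.

Thus the mechanism behind the correction is not new. What we offer is a
direct proof in the setting of \cite{FT}, for every extremal, which needs
no DuBois--Reymond condition, no second variational equation, no change of
variables and no functional derivatives. We complement it with explicit
counterexamples.

Section~\ref{sec:classical} recalls the classical argument that we adapt.
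Section~\ref{sec:main} contains the corrected theorems for the calculus of
variations (Theorem~\ref{thm:lag}) and for optimal control
(Theorem~\ref{thm:ham}). The counterexamples are in
Section~\ref{sec:examples}. Results of other papers are numbered as in
their arXiv versions.


\section{Review of the Classical Argument}
\label{sec:classical}

Let $\eta\in C^1(\mathbb{R}^{1+n},\mathbb{R})$ and
$\xi\in C^1(\mathbb{R}^{1+n},\mathbb{R}^n)$ be the generators of the
transformations
\begin{equation}
\label{eq:transf}
\bar t=t+s\eta(t,q)+o(s),\qquad \bar q=q+s\xi(t,q)+o(s).
\end{equation}

\begin{notation}
We write $L_i$ for the partial derivative of $L$ in its $i$th argument.
Once a curve $q$ of class $C^2$ is given, all functions are evaluated along
it, and a dot means the total derivative in $t$. We put
\begin{equation}
\label{eq:w}
\zeta=\dot\xi-\dot\eta\,\dot q,\qquad w=\xi-\eta\,\dot q,
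\qquad\text{so that}\qquad \dot w=\zeta-\eta\,\ddot q .
\end{equation}
\end{notation}

For a $C^1$ Lagrangian $L(t,q,\dot q)$, infinitesimal invariance of
$L\,dt$ under \eqref{eq:transf} means that
\begin{equation}
\label{eq:inv0}
L_1\eta+L_2\cdot\xi+L_3\cdot\zeta+L\dot\eta=0 .
\end{equation}

\begin{theorem}[Noether's theorem]
If \eqref{eq:inv0} holds along a $C^2$ solution of $\frac{d}{dt}L_3=L_2$,
then $L\eta+L_3\cdot w$ is constant along that solution.
\end{theorem}

\begin{proof}
Expanding $\frac{d}{dt}(L\eta)$ and subtracting \eqref{eq:inv0} gives
$\frac{d}{dt}(L\eta)=-L_2\cdot w-L_3\cdot\dot w$. The Euler--Lagrange
equation gives $\frac{d}{dt}(L_3\cdot w)=L_2\cdot w+L_3\cdot\dot w$.
Add the two.
\end{proof}

This use of $w$, the characteristic of the symmetry, goes back to
\cite{Noether}; see also \cite[Chapter~4]{Olver}. With a delay, each of the
two identities gains one term, and the new terms need not cancel.


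\section{Main Results: corrected Noether theorems with time delay}
\label{sec:main}

We treat the calculus of variations in Section~\ref{sub:cv} and optimal
control in Section~\ref{sub:oc}. In both, $t_1<t_2$ and $0<\tau<t_2-t_1$
are fixed.

\begin{notation}
Let $J_1=[t_1,t_2-\tau]$, $J_2=[t_2-\tau,t_2]$ and
$t^*=\min\{t+\tau,t_2\}$. For a function $f$ of time, put
\[
f^-(t)=f(t-\tau),\qquad
f^+(t)=
\begin{cases}
f(t+\tau)&\text{on } J_1,\\
0&\text{on } J_2.
\end{cases}
\]
A formula containing $f^+$ is read on $J_1$ and on $J_2$ separately.
\end{notation}


\subsection{Calculus of variations with time delay}
\label{sub:cv}

The problem is to minimize
\begin{equation}
\label{eq:functional}
\mathcal{I}[q]=\int_{t_1}^{t_2}L(t,q,\dot q,q^-,\dot q^-)\,dt
\end{equation}
over curves $q\in C^2([t_1-\tau,t_2],\mathbb{R}^n)$ with a prescribed
history on $[t_1-\tau,t_1]$. The Lagrangian
$L:[t_1,t_2]\times\mathbb{R}^{4n}\to\mathbb{R}$ is of class $C^1$.
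The next two definitions are Definitions~3.2 and~3.3 of \cite{FT}
(see Remark~\ref{rem:domain} on the domain of integration).

\begin{definition}[Extremal]
A curve $q$ of class $C^2$ is an \emph{extremal} if, on $J_1$ and on $J_2$,
\begin{equation}
\label{eq:EL}
\dot P=L_2+L_4^+,\qquad\text{where } P=L_3+L_5^+ .
\end{equation}
\end{definition}

\begin{definition}[Invariance]
\label{def:inv}
The functional \eqref{eq:functional} is \emph{invariant} under
\eqref{eq:transf} along $q$ if, for every compact interval
$I\subset(t_1,t_2)$,
\[
\frac{d}{ds}\bigg|_{s=0}\int_I
L\Bigl(t+s\eta,\,q+s\xi,\,\frac{\dot q+s\dot\xi}{1+s\dot\eta},\,
q^-+s\xi^-,\,\frac{\dot q^-+s\dot\xi^-}{1+s\dot\eta^-}\Bigr)
(1+s\dot\eta)\,dt=0 .
\]
\end{definition}

The quantity claimed in \cite[Theorem~3.7]{FT} to be constant on $J_1$ and
on $J_2$ is
\begin{equation}
\label{eq:C}
C=P\cdot\xi+(L-P\cdot\dot q)\,\eta=L\eta+P\cdot w .
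\end{equation}
Its correction is built from two functions on $[t_1,t_2]$,
\begin{equation}
\label{eq:AB}
A=L_4\cdot\xi^-+L_5\cdot\zeta^-,\qquad
B=L_4\cdot\dot q^-+L_5\cdot\ddot q^- .
\end{equation}
They are the contributions of the delayed arguments to the derivatives of
$L$ in $s$ and in $t$, respectively. Set
\begin{equation}
\label{eq:R}
R(t)=\int_t^{t^*}(A-\eta^-B)\,d\sigma
+\int_{t_1}^{t}(\eta-\eta^-)B\,d\sigma .
\end{equation}
By the fundamental theorem of calculus,
\begin{equation}
\label{eq:Rdot}
\dot R=(A^+-\eta B^+)-(A-\eta B).
\end{equation}
If $\eta=\eta^-$, as for time translations and for transformations of $q$
alone, the second integral in \eqref{eq:R} vanishes. Then $R(t)$ depends
only on the part of $q$ between $t-\tau$ and $t^*$.

\begin{theorem}[Corrected Noether theorem in Lagrangian form]
\label{thm:lag}
Let $q$ be an extremal along which \eqref{eq:functional} is invariant
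under \eqref{eq:transf}. Then $C-R$ is constant on $J_1$ and constant
on $J_2$.
\end{theorem}

\begin{proof}
Differentiation under the integral sign shows that the derivative in
Definition~\ref{def:inv} equals $\int_I N\,dt$, where
\[
N=L_1\eta+L_2\cdot\xi+L_3\cdot\zeta+A+L\dot\eta .
\]
The chain rule gives $\dot L=L_1+L_2\cdot\dot q+L_3\cdot\ddot q+B$.
Together with \eqref{eq:w}, this yields the first identity below, and
\eqref{eq:EL} yields the second:
\begin{align*}
\frac{d}{dt}(L\eta)&=N-L_2\cdot w-L_3\cdot\dot w-(A-\eta B),\\
\frac{d}{dt}(P\cdot w)&=L_2\cdot w+L_3\cdot\dot w
+\bigl(L_4^+\cdot w+L_5^+\cdot\dot w\bigr).
\end{align*}
The last bracket is $A^+-\eta B^+$, by \eqref{eq:w} and \eqref{eq:AB}.
Adding the two lines and using \eqref{eq:Rdot}, we get
\begin{equation}
\label{eq:identity}
\dot C=N+\dot R .
\end{equation}
Since $N$ is continuous and $I$ is arbitrary, invariance gives $N=0$.
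\end{proof}

We can now say when the two Lagrangian conclusions of \cite{FT} hold.

\begin{corollary}[Range of validity of the uncorrected formulas]
\label{cor:valid}
Let $q$ be an extremal.
\begin{enumerate}
\item[(a)] Assume invariance along $q$. Then $C$ is constant on $J_1$ and
on $J_2$ if and only if $A^+-\eta B^+=A-\eta B$ on both intervals.
If $\eta=\eta^-$ on $[t_1,t_2]$, this is equivalent to $A=\eta B$ on
$[t_1,t_2]$.
\item[(b)] With no assumption of invariance,
\begin{equation}
\label{eq:DBR}
\frac{d}{dt}(L-P\cdot\dot q)=L_1+B-B^+ .
\end{equation}
The DuBois--Reymond condition $\frac{d}{dt}(L-P\cdot\dot q)=L_1$ of
\cite[Theorem~3.6]{FT} holds on both intervals if and only if $B=0$ on
$[t_1,t_2]$.
\end{enumerate}
\end{corollary}

\begin{proof}
A function with $G=G^+$ vanishes on $J_2$, and hence, going back in steps
of length $\tau$, on $[t_1,t_2]$. Part (a) follows from $\dot C=\dot R$,
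from \eqref{eq:Rdot}, and from this observation with $G=A-\eta^-B$.
Identity \eqref{eq:identity} was derived without invariance. For $\eta=1$
and $\xi=0$ it reads \eqref{eq:DBR}, and the observation with $G=B$
completes (b).
\end{proof}

\begin{remark}
For the functional \eqref{eq:functional}, the two additional equations of
\cite[Theorem~3.9]{SMT}, with the convention made there that the generators
vanish before $t_1$, amount to $A=B=0$. In that case $R=0$.
\end{remark}

\begin{remark}
The proofs in \cite{FT} shift the delayed terms by $\tau$ inside an integral
over $[t_1,t_2]$, and then use the result on arbitrary subintervals. But the
shift also moves the subinterval:
$\int_a^b(A^+-A)\,dt=\int_b^{b^*}A\,dt-\int_a^{a^*}A\,dt$, and likewise
for $B$. These are the terms that were lost.
\end{remark}

\begin{remark}
\label{rem:domain}
In \cite[Definition~3.3]{FT} the domain of integration is printed as
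$\bar t(I)$, although the integrand already contains the Jacobian
$1+s\dot\eta$. The computations and examples there use the fixed domain
$I$, as we do. The literal reading would give $N=-\frac{d}{dt}(L\eta)$, and
\eqref{eq:identity} would then show that $C-R+L\eta$ is conserved. The two
readings agree when $\eta=0$, so Example~\ref{ex:1} refutes
\cite[Theorem~3.7]{FT} under either one.
\end{remark}

\begin{remark}
The proof is pointwise. If $q$ is $C^2$ on $[t_1,t_2]$ and its history is
only piecewise $C^2$, it still gives $\frac{d}{dt}(C-R)=0$ outside a finite
set of times.
\end{remark}


\subsection{Optimal control with time delay}
\label{sub:oc}

We now minimize $\int_{t_1}^{t_2}L(t,q,u,q^-,u^-)\,dt$ subject to
$\dot q=\varphi(t,q,u,q^-,u^-)$ and to a prescribed history of $q$.
Here $L$ and $\varphi$ are of class $C^1$. The state $q(t)\in\mathbb{R}^n$
and the control $u(t)\in\mathbb{R}^m$ are defined on $[t_1-\tau,t_2]$, and
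the adjoint variable $p(t)\in\mathbb{R}^n$ on $[t_1,t_2]$. The Hamiltonian is
\[
H(t,q,u,q^-,u^-,p)=L+p\cdot\varphi .
\]
Besides $\eta$ and $\xi$, there are generators $\varrho$ for $u$ and
$\varsigma$ for $p$. All four are functions of $(t,q,u)$. The first two are
of class $C^1$, and the last two are continuous. The following definitions
correspond to \cite[Definitions~3.9 and~3.11]{FT}.

\begin{definition}[Pontryagin extremal]
A triple $(q,u,p)$, with $q$ and $p$ absolutely continuous and $u$
continuous, is a \emph{Pontryagin extremal} if, almost everywhere on
$[t_1,t_2]$,
\begin{equation}
\label{eq:PMP}
\dot q=H_6,\qquad \dot p+H_2=-H_4^+,\qquad H_3=-H_5^+ .
\end{equation}
\end{definition}

\begin{definition}[Invariance]
\label{def:invH}
The functional $\int(H-p\cdot\dot q)\,dt$ is \emph{invariant} along
$(q,u,p)$ if, for every compact interval $I\subset(t_1,t_2)$,
\begin{multline*}
\frac{d}{ds}\bigg|_{s=0}\int_I\Bigl[
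H(t+s\eta,q+s\xi,u+s\varrho,q^-+s\xi^-,u^-+s\varrho^-,p+s\varsigma)
(1+s\dot\eta)\\
-(p+s\varsigma)\cdot(\dot q+s\dot\xi)\Bigr]dt=0 .
\end{multline*}
\end{definition}

The correction has the same form as before.

\begin{theorem}[Corrected Noether theorem in Hamiltonian form]
\label{thm:ham}
Let $(q,u,p)$ be a Pontryagin extremal with $u$ absolutely continuous on
$[t_1-\tau,t_2]$, and assume invariance along it. Put
\[
C=H\eta-p\cdot\xi,\qquad
A=H_4\cdot\xi^-+H_5\cdot\varrho^-,\qquad
B=H_4\cdot\dot q^-+H_5\cdot\dot u^-,
\]
and define $R$ by \eqref{eq:R}. Then $C-R$ is constant on $[t_1,t_2]$.
\end{theorem}

\begin{proof}
Along the extremal, $H$, $\eta$ and $\xi$ are absolutely continuous, and
$A$ and $B$ are integrable. So $C-R$ is absolutely continuous. For small
$s$, the $s$-derivative of the integrand in Definition~\ref{def:invH} is
bounded by a multiple of $1+|\dot q|+|\dot\eta|+|\dot\xi|$, so we may
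differentiate under the integral sign. The terms in $\varsigma$ cancel
because $H_6=\dot q$. Hence, almost everywhere,
\[
H_1\eta+H_2\cdot\xi+H_3\cdot\varrho+A+H\dot\eta-p\cdot\dot\xi=0 .
\]
Subtract this from $\dot C$, using
$\dot H=H_1+(\dot p+H_2)\cdot\dot q+H_3\cdot\dot u+B$. The result is
\[
\dot C=-(\dot p+H_2)\cdot(\xi-\eta\dot q)
-H_3\cdot(\varrho-\eta\dot u)-(A-\eta B).
\]
By \eqref{eq:PMP}, the first two terms add up to $A^+-\eta B^+$.
Thus $\dot C=\dot R$ almost everywhere, by \eqref{eq:Rdot}.
\end{proof}


\section{Examples}
\label{sec:examples}

Example~\ref{ex:1} refutes the uncorrected Lagrangian theorem.
Example~\ref{ex:2} also refutes the Hamiltonian one, and rules out a
pointwise repair. In both, $n=1$, $\tau=1$ and $[t_1,t_2]=[0,2]$.
Example~\ref{ex:3} concerns the regularity of the control.

\begin{example}
\label{ex:1}
Let $h\in C^\infty(\mathbb{R})$ be nonzero with compact support in $(1,2)$,
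and let
\[
L=\tfrac12\dot q^2-h(t+1)\,\dot q+\dot h(t)\,(q-q^-).
\]
Adding a constant to $q$ does not change $L$, so we have invariance along
every curve, with $\eta=0$ and $\xi=1$. Here $P=\dot q-h(t+1)$, and
\eqref{eq:EL} reduces to $\ddot q=\dot h$ on both intervals. Thus
$q(t)=\int_0^t h\,d\sigma$ is a smooth extremal with zero history. It is a
minimizer: if $v$ vanishes on $[-1,0]$, then \eqref{eq:EL} and $P(2)=0$ give
$\mathcal{I}[q+v]=\mathcal{I}[q]+\frac12\int_0^2\dot v^2\,dt$. Along $q$,
\[
C(t)=h(t)-h(t+1),
\]
which is constant neither on $[0,1]$ nor on $[1,2]$. This contradicts
\cite[Theorem~3.7]{FT}. On the other hand, $A=-\dot h$ and
$R(t)=h(t)-h(t+1)$, so $C-R=0$, in agreement with Theorem~\ref{thm:lag}.

Note that $B=-\dot h(t)\,h(t-1)=0$. By Corollary~\ref{cor:valid}(b), this
extremal satisfies the DuBois--Reymond condition of \cite{FT}. Adding that
condition as a hypothesis, as in \cite[Theorem~11]{FOT}, therefore does not
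make $C$ constant.
\end{example}

\begin{example}
\label{ex:2}
The Lagrangian
\[
L=\tfrac12\dot q^2+\tfrac12(q-q^-)^2
\]
is invariant under translations of $q$ and under translations of $t$.
Equation \eqref{eq:EL} reads
\[
\ddot q=2q-q^--q^+\ \text{ on }[0,1],\qquad
\ddot q=q-q^-\ \text{ on }[1,2].
\]
We solve it backwards, using the last piece of $q$ as a free function,
as one does with a flat output in control theory \cite{FLMR}. Given a
smooth $f$ with compact support in $(0,1)$, define, for $t\in[0,1]$,
\begin{equation}
\label{eq:family}
\begin{gathered}
q(t+1)=f(t),\qquad q(t)=f(t)-f''(t),\\
q(t-1)=f(t)-3f''(t)+f^{(4)}(t).
\end{gathered}
\end{equation}
This curve is smooth and vanishes near the integers, and substitution shows
that it is an extremal. It is a minimizer for its own history, because
\eqref{eq:EL} and $\dot q(2)=0$ give
$\mathcal{I}[q+v]=\mathcal{I}[q]+\mathcal{I}[v]$ whenever $v$ vanishes
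on $[-1,0]$.

For the two symmetries, \eqref{eq:C} gives $C=\dot q$ and
$C=\frac12(q-q^-)^2-\frac12\dot q^2$. At time $t+1$ these equal $f'(t)$ and
$\frac12\bigl(f''(t)^2-f'(t)^2\bigr)$. Both vanish at $t=0$. If $f\neq0$,
neither vanishes at a point where $|f'|$ is largest, since $f''=0$ there.
So neither is constant.

Now write the problem as a control problem, with $\varphi=u$ and
$L=\frac12u^2+\frac12(q-q^-)^2$. Both symmetries persist, with
$\varrho=\varsigma=0$, and $(q,\dot q,-\dot q)$ is a smooth Pontryagin
extremal. The two quantities above are $-p$ and $H$. Hence
\cite[Theorem~3.13]{FT} is false as well. The quantities that are conserved,
by Theorem~\ref{thm:ham}, are
\[
\dot q+\int_t^{t^*}(q-q^-)\,d\sigma
\qquad\text{and}\qquad
\tfrac12(q-q^-)^2-\tfrac12\dot q^2
-\int_t^{t^*}(q-q^-)\,\dot q^-\,d\sigma .
\]

No formula of the type considered in \cite[Definition~3.5]{FT} can replace
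these for all histories. More precisely, \emph{if a function
$F(t,q^-,q,q^+,\dot q^-,\dot q,\dot q^+)$ is constant on $[0,1]$ along every
extremal, whatever its history, then $F$ is a constant function on
$(0,1)\times\mathbb{R}^6$.}

To see this, fix $t_0\in(0,1)$. By \eqref{eq:family}, the values of
$q^+,\dot q^+,q,\dot q,q^-,\dot q^-$ at $t_0$ are obtained from
$f(t_0),f'(t_0),\dots,f^{(5)}(t_0)$ by a triangular linear map with diagonal
entries $\pm1$. These derivatives of $f$ can be prescribed freely, so the
last six arguments of $F$ can take any value $z\in\mathbb{R}^6$ at $t_0$.
At $t=0$ they all vanish. Therefore $F(t_0,z)=F(0,0)$.
\end{example}

\begin{example}
\label{ex:3}
Whitney \cite{Whitney} constructed a function
$W\in C^1(\mathbb{R}^2,\mathbb{R})$ and a continuous arc
$\gamma:[t_1,t_2]\to\mathbb{R}^2$ such that $\nabla W=0$ along $\gamma$ and
$W\circ\gamma$ is not constant. Take $L=W(u)$ and $\varphi=0$. Let $q=p=0$
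and $u=\gamma$, extended by a constant to $[t_1-\tau,t_1]$. Then
\eqref{eq:PMP} holds, and we have invariance with $\eta=1$ and the other
generators zero. Since $H_4=0$ and $H_5=0$, there is no delay term to
correct. Yet $C=H=W\circ\gamma$ is not constant. So absolute continuity of
$u$ in Theorem~\ref{thm:ham} cannot be weakened to continuity.
\end{example}


\end{document}
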